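\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Rs}{R_T^{\mathrm{sto}}}
\newcommand{\Ro}{R_T^{\mathrm{obl}}}
\newcommand{\Ra}{R_T^{\mathrm{ada}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Minimax Regret with Sparse Actions, and a Polynomial Gap\\ between Oblivious and Adaptive Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

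\begin{document}
\maketitle

\begin{abstract}
We study linear bandits whose actions lie in the unit ball of $\R^d$ and are supported on one of $N$ prescribed sets of size $H$. Standard methods have regret about $\sqrt{dHT}$ over $T$ rounds, whether the rewards are stochastic, oblivious or adaptive. We show that this rate is in general optimal only in the adaptive case. For every family of supports that covers the coordinates evenly, the minimax regret in stochastic and oblivious environments is $(H+H^{1/4}\sqrt d)\sqrt T$, up to powers of $\log(NdT)$, once $T\ge dH^{3/2}$. Consequently, the minimax pseudo-regrets of a linear bandit against oblivious and adaptive adversaries can differ by a polynomial factor: they are about $d^{2/3}\sqrt T$ and $d^{5/6}\sqrt T$ on one explicit action set. No policy attains both rates. Stochastic regret $\Gamma$ forces adaptive regret $\Omega(\min\{T,dHT/\Gamma\})$, and we give an algorithm that attains this entire trade-off. The algorithm estimates the value of every support without learning its best action. It uses random thresholds, hidden from the adversary, to select the few supports on which learning that action is worthwhile.
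\end{abstract}

\section{Introduction}

In a linear bandit, a learner repeatedly chooses an action from a set $\X\subset\R^d$ and observes a noisy reward whose mean is linear in the action. On the hardest action sets, the regret over $T$ rounds is $d\sqrt T$ up to logarithmic factors \cite{dani,ls}. Structured sets can be much easier, and determining the optimal regret on a given set is a long-standing question \cite[Chapter 24]{ls}. The answer could also depend on whether the reward parameter is fixed, varies in a way decided in advance, or reacts to the learner.

{\bf Linear Bandits with Sparse Actions.}
Wang et al.~\cite{wang} consider a learner who must choose both a support of size $H$ and continuous values on it. They first identify a good support and then learn within it. On the Euclidean ball, this gives regret $\tO(H\sqrt T)$ plus an identification cost that diverges as the gap between supports closes. They also prove an $\Omega(H\sqrt T)$ lower bound, and they ask for gap-independent guarantees and for lower bounds in other geometries.

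{\bf Regret Bounds from Estimation.}
The usual gap-independent approach estimates the reward of every competitive action. For a finite set $\X$, exponential weights \cite{bck} and phased elimination \cite{ls} give regret of order $\sqrt{dT\log|\X|}$, which becomes roughly $\sqrt{dHT}$ after sparse actions are discretized. Gaussian-width designs \cite{wagenmaker}, the corralling of several learners \cite{corral} and the decision-estimation coefficient \cite{frss} refine or extend this approach.

{\bf Oblivious and Adaptive Adversaries.}
With full information, a guarantee against oblivious adversaries transfers to adaptive ones \cite[Lemma 4.1]{cbl}. With bandit feedback, the two minimax pseudo-regrets have the same order for $K$ arms \cite{ab}, and they agree up to logarithms on the hardest linear bandits. Logarithmic effects of adaptivity are known when the comparator is chosen in hindsight. Bacchiocchi et al.~\cite{bcc} prove a $\sqrt{\log K}$ gap for high-probability regret, and Auer and Chiang~\cite{ac} show that robustness of this kind is incompatible with optimal logarithmic stochastic regret.

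{\bf Value Estimation.}
An optimal value can be easier to estimate than an optimal decision, as Kong et al.~\cite{kong} show for contextual bandits. The closest precedent for our work is by Maiti et al.~\cite{maiti}. They use norm estimation on a union of Euclidean balls to show that adaptive sampling can beat every fixed design in best-arm identification. In that problem, the parameter is fixed and exploration incurs no regret.

{\bf Motivation.}
Admissible supports are often structured. An advertiser may choose one bundle of channels, or one window of consecutive time slots, and then set the intensities within it. Such a learner needs the best intensities only for the support that it uses. For the other supports, it only needs to know that they are not better. This raises two questions:

{\it Can a learner reduce its regret by comparing supports without learning their best actions? If so, does the saving survive when an adversary chooses the rewards?}

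\begin{table}[t]
\centering\small
\caption{Regret for sparse actions in the Euclidean ball. The notation $\tO$ and $\widetilde\Omega$ hides powers of $\log(NdT)$, except in the first row, where all supports of size $H$ are allowed and $C_{\mathrm{gap}}$ depends on the instance. Our lower bounds hold for every balanced family when $T\ge dH^{3/2}$.}
\label{tab:main}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Reference & Environment & Upper bound & Lower bound\\
\midrule
Wang et al.~\cite{wang} & Stochastic & $\tO(H\sqrt T)+C_{\mathrm{gap}}$ & $\Omega(H\sqrt T)$\\
Bubeck et al.~\cite{bck}, on a net & Adaptive & $\tO(\sqrt{dHT})$ & ---\\
Theorems~\ref{thm:upper} and \ref{thm:sto} & Stochastic, oblivious & $\tO((H+H^{1/4}\sqrt d)\sqrt T)$ & $\widetilde\Omega((H+H^{1/4}\sqrt d)\sqrt T)$\\
Theorems~\ref{thm:upper} and \ref{thm:trade} & Adaptive & $\tO(\sqrt{dHT})$ & $\Omega(\sqrt{dHT})$\\
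\bottomrule
\end{tabular}
\end{table}

{\bf Contributions.}
The saving is polynomial, and it survives against oblivious adversaries but not against adaptive ones.\\
$\bullet$ We give an algorithm with gap-independent regret $\tO((H+H^{1/4}\sqrt d)\sqrt T)$ against oblivious adversaries. It applies to any union of $N$ centered ellipsoids of dimension $H$ in $\R^d$.\\
$\bullet$ We prove a matching stochastic lower bound for every balanced family of supports. In particular, a gap-independent rate of $H\sqrt T$ is possible exactly when $d\lesssim H^{3/2}$, up to the same logarithmic factors.\\
$\bullet$ We show that the adaptive minimax regret is $\widetilde\Theta(\sqrt{dHT})$. We know of no published linear bandit in which oblivious and adaptive pseudo-regret differ by a polynomial factor.\\
$\bullet$ We determine the trade-off between the two guarantees. It implies that every policy that is optimal against adaptive adversaries has regret $\widetilde\Omega(\sqrt{dHT})$ in some stochastic environment. A sharper analysis of such a policy therefore cannot recover the saving.

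{\bf Comparison with related work.}
Table~\ref{tab:main} lists the rates. Several of our tools are borrowed. Removing the diagonal from a quadratic estimator is classical \cite{bickel}. Variance bonuses in exponential weights come from \cite{auer,bartlett,zl}, and sleeping experts come from \cite{freund}. Random pools of experts arranged in levels appear in memory-bounded prediction \cite{pz,pr}. Our stochastic lower bound charges for information while a nuisance direction is unknown, in the spirit of recent lower bounds for convex bandits \cite{rh}. Our adaptive adversary conceals its signal as the insider does in Kyle's model \cite{kyle}.

The results have two limitations. The improved upper bound contains powers of $\log N$, so it gives no improvement when all $\binom dH$ supports are allowed. The algorithm also keeps weights on an exponentially large net, and we make no claim about running time.

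{\bf Notations.}
We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\ell=\log(NdT)$. Norms are Euclidean, and $x_S$ is the restriction of $x$ to $S$. For a distribution $p$ on $\R^d$, its mean is $\bar p$ and $Q(p)=\E_{a\sim p}[aa^\top]$. The pseudoinverse of $M$ is $M^+$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

\section{Problem Formulation}

The learner knows the action set $\X$ and the horizon $T$. In round $t$, it chooses $x_t\in\X$ and observes
\[
Y_t=\theta_t^\top x_t+\eta_t,
\]
where the $\eta_t$ are independent standard Gaussians. Each parameter must be \emph{admissible}, meaning that $|\theta_t^\top x|\le1$ for all $x\in\X$. The environment is \emph{stochastic} if $\theta_t$ is constant, \emph{oblivious} if $\theta_1,\dots,\theta_T$ is any fixed sequence, and \emph{adaptive} if $\theta_t$ is a function of the earlier actions and rewards. The regret of a policy $\pi$ is the pseudo-regret
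\[
R_T=\max_{x\in\X}\ \E\sum_{t=1}^T\theta_t^\top(x-x_t).
\]
The comparator is fixed outside the expectation in all three models. Let $\Rs(\pi)\le\Ro(\pi)\le\Ra(\pi)$ be the suprema of $R_T$ over the three classes of environments. Omitting $\pi$ denotes the infimum over policies.

A family $\cS$ of $N$ subsets of $[d]$, each of size $H$, defines the sparse action set
\[
\X_{\cS}=\{x\in\R^d:\norm x\le1,\ \supp(x)\subseteq S\text{ for some }S\in\cS\}.
\]
Our upper bound needs only the following weaker structure.

\begin{assumption}[Union of Ellipsoids]\label{ass:union}
There are matrices $A_1,\dots,A_N\in\R^{d\times H}$, with $H\le d$, such that $\X=\bigcup_{i\in[N]}\{A_iu:\norm u\le1\}$.
\end{assumption}

This also covers sparse actions inside an arbitrary centered ellipsoid. We refer to the index $i$ as a support in all cases. The lower bounds require the supports to spread over the coordinates.

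\begin{assumption}[Balanced Supports]\label{ass:bal}
We have $\X=\X_{\cS}$ and $H\ge2$. There is a distribution on $\cS$ under which $\P(j\in S)\le2H/d$ for every $j\in[d]$.
\end{assumption}

Partitions into blocks are balanced, as is the family of all intervals of length $H$. So is every family in which all coordinates belong to equally many supports.

\begin{theorem}[Minimax Regret]\label{thm:main}
Suppose Assumption~\ref{ass:bal} holds and $T\ge dH^{3/2}$. With $\Gamma_\star=(H+H^{1/4}\sqrt d)\sqrt T$,
\[
c\,\ell^{-3/4}\,\Gamma_\star\le\Rs\le\Ro\le C\ell^{7/2}\,\Gamma_\star,
\qquad
c\sqrt{dHT}\le\Ra\le C\ell^{5/2}\sqrt{dHT}.
\]
\end{theorem}

For example, let $H$ be a perfect square and partition $d=H^{3/2}$ coordinates into blocks of size $H$. Up to powers of $\log(dT)$, the oblivious regret is $d^{2/3}\sqrt T$ and the adaptive regret is $d^{5/6}\sqrt T$.

{\bf Roadmap.}
Section~\ref{sec:upper} gives the algorithm and its guarantee, Theorem~\ref{thm:upper}. Section~\ref{sec:lower} gives the lower bounds, Theorems~\ref{thm:sto} and \ref{thm:trade}. These three results imply Theorem~\ref{thm:main}. Complete proofs are in the appendices.

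\section{Union-of-Ellipsoids Action Sets}\label{sec:upper}

Let $\Theta_t=\sum_{s\le t}\theta_s$. The \emph{value} of support $i$ at time $t$ is the cumulative reward of its best action,
\[
\Phi_t(i)=\norm{A_i^\top\Theta_t}.
\]

{\bf Key ideas.}
Consider first a stochastic problem on $\X_{\cS}$ with optimal mean reward $\rho$. A regret budget $\Gamma$ buys $\Gamma/\rho$ rounds of uniform exploration, which estimate each coordinate with variance $d\rho/\Gamma$. The squared norm of the estimate on a support has bias $Hd\rho/\Gamma$, but its quadratic noise term fluctuates by only $\sqrt H\,d\rho/\Gamma$. After the bias is removed, this term causes an error of order $\sqrt H\,d/\Gamma$ in a norm of order $\rho$. Over $T$ rounds, that error costs $\Gamma$ when $\Gamma=H^{1/4}\sqrt{dT}$. There is also a linear noise term. We control it by giving a small fraction of the rounds to a slow learner on all of $\X$, called the \emph{monitor}.

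Knowing the values is not enough against an adversary, because the leading support can change often and each change requires learning a new action. We therefore run a fast learner, called the \emph{exploiter}, on a small set of \emph{awake} supports. A support is awake while its estimated lead over the exploiter exceeds its own random threshold. The supports with low thresholds keep the exploiter close enough to the leaders that few supports with high thresholds are awake at any time.

\subsection{VERT Algorithm}

Algorithm~\ref{alg:vert} is called Value Estimation with Random Thresholds (\textbf{VERT}). We describe it, and state Lemmas~\ref{lem:learners}--\ref{lem:wake}, for rewards $Y_t\in[-1,1]$ with conditional mean $\theta_t^\top x_t$. Gaussian noise reduces to this case at the cost of a factor $C\sqrt{\log T}$ (Appendix~\ref{app:thmupper}).

The input is a target $\Gamma\in[H^{1/4}\sqrt{dT},\sqrt{dHT}]$. With a sufficiently large universal constant $C_\tau$, set
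\begin{gather*}
\Lambda=\frac{dHT}{\Gamma},\qquad \gamma=\frac{\Gamma}{4\Lambda},\qquad \lambda_1=\frac{\Gamma}{24dT},\qquad \lambda_2=\frac1{\sqrt T},\qquad \tau=C_\tau\ell^2(\Gamma+H\sqrt T),\\
J=\lceil\log_2N\rceil+1,\qquad K=J\lceil\log_2(2JT^2)\rceil,\qquad n=KH+1,\qquad \beta=\frac{4n}{\sqrt T}.
\end{gather*}
We assume $\beta\le1/2$, since otherwise our bounds follow from $R_T\le2T$.

We use the Kiefer--Wolfowitz theorem \cite[Theorem 21.1]{ls}: a compact set spanning an $m$-dimensional subspace carries a finitely supported distribution $p$ such that $a^\top Q(p)^+a\le m$ throughout the set. Call such a distribution a \emph{design}. Let $p_0$ be a design on $\X$, symmetrized so that $\bar p_0=0$. Let $\mathcal U$ be a $1/T$-net of the unit ball of $\R^H$ with $|\mathcal U|\le(3T)^H$.

Both learners use the following form of exponential weights with a learning rate $\lambda$. Every expert starts with weight $1$. In each round, some experts are awake, and each of these recommends a point. Let $P_t$ be the normalized weights of the awake experts. Given reward estimates $\hat r_t(e)$ and variance bounds $v_t(e)$, the weight of an awake expert is multiplied by
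\begin{equation}\label{eq:update}
\frac{\exp\big(\lambda\hat r_t(e)+2\lambda^2v_t(e)\big)}{Z_t},
\qquad
Z_t=\sum_{e'}P_t(e')\exp\big(\lambda\hat r_t(e')+2\lambda^2v_t(e')\big).
\end{equation}
The other weights do not change.

The \emph{monitor} has rate $\lambda_1$. Its experts $(i,u)\in[N]\times\mathcal U$ are always awake and recommend $A_iu$. Its weights induce a distribution $p_t$ on $\X$.

The \emph{exploiter} has rate $\lambda_2$ and receives a set $\mathcal W_t$ of at most $K$ awake supports. It has three kinds of experts, where $0\le s<T$:
\begin{itemize}
\item Expert $(s,i,u)$, for $i\in[N]$ and $u\in\mathcal U$, recommends $A_iu$. It is awake if $t>s$ and $i\in\mathcal W_t$.
\item Expert $(s,0)$ recommends $0$. It is awake if $t>s$.
\item One further expert recommends $\bar p_t$. It is always awake.
\end{itemize}
The awake recommendations span at most $n$ dimensions. The exploiter's distribution $q_t$ follows its weights with probability $1-\beta$, and follows a design on these recommendations with probability $\beta$.

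\begin{algorithm}[t]
\small
\caption{VERT}\label{alg:vert}
Draw independent levels $j_1,\dots,j_N\in[J]$ with $\P(j_i\le j)=2^{j-J}$\;
Set $\hat L_0=0$ and $\hat\Phi_0(i)=0$ for all $i$\;
\For{$t=1,\dots,T$}{
Let $\mathcal W_t=\{i:\hat\Phi_{t-1}(i)>\hat L_{t-1}+5j_i\tau\}$, keeping only the first $K$ indices if there are more\;
Set $\alpha_t=\Gamma\big/\big(4\Gamma+4\max_{0\le s<t}\hat L_s\big)$ and $\kappa_t=1-\alpha_t-\gamma$\;
Draw $y_t$ from $p_0$, $p_t$ or $q_t$, with probabilities $\alpha_t$, $\gamma$ and $\kappa_t$. Set $I_t=1$ in the third case and $I_t=0$ otherwise\;
Play $y_t$ and observe $Y_t$. The recommendation $\bar p_t$ is played by drawing an action from $p_t$\;
Set $M_t=\alpha_tQ(p_0)+\gamma Q(p_t)$ and $\hat\theta_t=(1-I_t)M_t^+y_tY_t$\;
Set $M'_t=\kappa_tQ(q_t)$ and $\hat\theta'_t=I_t(M'_t)^+y_tY_t$\;
Update the monitor by \eqref{eq:update}, using $\hat r_t=a^\top\hat\theta_t$ and $v_t=a^\top M_t^+a$ for an expert recommending $a$\;
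Update the exploiter in the same way, using $\hat\theta'_t$ and $M'_t$\;
Set $\hat L_t=\hat L_{t-1}+I_tY_t/\kappa_t$\;
Set $U_t(i)=\big\|\sum_{s\le t}A_i^\top\hat\theta_s\big\|^2-\sum_{s\le t}\big\|A_i^\top\hat\theta_s\big\|^2$ and $\hat\Phi_t(i)=\sqrt{U_t(i)_+}$ for all $i$\;
}
\end{algorithm}

\subsection{Value Estimation and Support Activation}

Write
\[
G_t=\sum_{s\le t}\theta_s^\top\bar p_s,\qquad L_t=\sum_{s\le t}\theta_s^\top\bar q_s,\qquad V_t=\sum_{s\le t}M_s^+,
\]
where sums over rounds start at $s=1$. Thus $G_t$ and $L_t$ are the mean rewards of the two learners, counted over all rounds. The first lemma records their guarantees. Part (a) also says that any action whose cumulative reward is close to the monitor's has been measured with small variance.

\begin{lemma}[The Two Learners]\label{lem:learners}
Let $E=C\ell^2H\sqrt T$. In any environment, the following hold with probability at least $1-C/T$ for all $0\le s\le t\le T$ and $i\in[N]$:
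\begin{itemize}
\item[(a)] $\Theta_t^\top a+\lambda_1a^\top V_ta\le G_t+C\ell\Lambda$ for every $a\in A_i\,\mathcal U$.
\item[(b)] $\max\{G_t,L_s\}\le L_t+E$ and $|\hat L_t-L_t|\le E$.
\item[(c)] If $i\in\mathcal W_r$ for all $s<r\le t$, then $\Phi_t(i)-\Phi_s(i)\le L_t-L_s+E$.
\end{itemize}
The constants do not depend on $C_\tau$.
\end{lemma}

The next lemma shows that the values are estimated accurately whenever they exceed the exploiter's reward. Its error depends on the target $\Gamma$, whereas the monitor's regret is of the larger order $\Lambda$.

\begin{lemma}[Value Estimation]\label{lem:value}
In an oblivious environment, with probability at least $1-C/T$,
\[
\big|\max\{\hat\Phi_t(i),L_t\}-\max\{\Phi_t(i),L_t\}\big|\le\tau\qquad\text{for all $t$ and $i$.}
\]
\end{lemma}

The random thresholds turn these estimates into a regret bound.

\begin{lemma}[Support Activation]\label{lem:wake}
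In an oblivious environment, with probability at least $1-C/T$, the set $\mathcal W_t$ is never truncated, and
\[
\Phi_t(i)\le L_t+(5j_i+3)\tau\qquad\text{for all $t$ and $i$.}
\]
\end{lemma}

\subsection{Regret Analysis for Algorithm~\ref{alg:vert}}

\begin{theorem}[Regret Bounds for VERT]\label{thm:upper}
Suppose Assumption~\ref{ass:union} holds and $T\ge\max\{dH,4\}$. For every $\Gamma\in[H^{1/4}\sqrt{dT},\sqrt{dHT}]$, there is a single policy $\pi$ such that
\[
\Ro(\pi)\le C\ell^{7/2}\big(\Gamma+H\sqrt T\big)
\qquad\text{and}\qquad
\Ra(\pi)\le C\ell^{5/2}\,\frac{dHT}{\Gamma}.
\]
\end{theorem}

\noindent{\it Proof Sketch.}
The monitor has regret $\tO(\Lambda)$ but plays only a fraction $\gamma$ of the rounds, so it costs $\tO(\Gamma)$. The design $p_0$ is played at a rate inversely proportional to the reward collected so far, so it also costs $\tO(\Gamma)$. Against an oblivious adversary, Lemma~\ref{lem:wake} bounds the exploiter's regret by $(5J+3)\tau$. Against an adaptive adversary, the exploiter still keeps up with the monitor. See Appendix~\ref{app:upper}.

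\section{Lower Bounds}\label{sec:lower}

The first lower bound shows that the factor $H^{1/4}$ is necessary even when the parameter is fixed.

\begin{theorem}[Stochastic Lower Bound]\label{thm:sto}
Suppose Assumption~\ref{ass:bal} holds and $T\ge dH^{3/2}$. Then
\[
\Rs\ge c\big(H+\ell^{-3/4}H^{1/4}\sqrt d\big)\sqrt T.
\]
\end{theorem}

\noindent{\it Proof Sketch.}
Draw $\theta$ from $\mathcal N(0,\sigma^2I_d)$, so that every support has value about $\sigma\sqrt H$ per round. Ignoring logarithms, inflating the variance on one support by a factor $1+H^{-1/2}$ gives it an advantage of $\sigma$. Detecting this requires measuring a constant fraction of its coordinates to accuracy $\sigma$. The signs of these coordinates are unknown during the measurements, so testing all supports costs $\sigma\sqrt H\cdot d/\sigma^2$. Failing to test them costs $\sigma T$. We choose $\sigma$ to balance the two costs. See Appendix~\ref{app:sto}.

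\medskip
The second lower bound shows that an adaptive adversary can defeat value estimation.

\begin{theorem}[Price of Adaptive Robustness]\label{thm:trade}
Under Assumption~\ref{ass:bal}, every policy $\pi$ satisfies
\[
\Ra(\pi)\ge c\min\left\{T,\ \frac{dHT}{\Rs(\pi)}\right\}.
\]
Since $\Rs(\pi)\le\Ra(\pi)$, it follows that $\Ra\ge c\sqrt{dHT}$ for $T\ge dH$.
\end{theorem}

\noindent{\it Proof Sketch.}
A policy with small stochastic regret rarely explores some support. The adversary puts a Gaussian vector on that support and, in each round, subtracts its posterior mean given the learner's observations. The rewards on the support then look like pure noise, so the policy still rarely explores it. The posterior mean stays small, and the fixed action aligned with the hidden vector collects a large reward. See Appendix~\ref{app:trade}.

\medskip
Under the assumptions of Theorem~\ref{thm:main}, these bounds determine the whole trade-off. For $\Gamma_\star\le\Gamma\le\sqrt{dHT}$, the smallest adaptive regret compatible with stochastic or oblivious regret $\tO(\Gamma)$ is $\widetilde\Theta(dHT/\Gamma)$.

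\section{Conclusion}

We determined the minimax regret for every balanced family of supports in the Euclidean ball, up to powers of $\log(NdT)$. The stochastic and oblivious rates agree, and the adaptive rate can be larger by a factor $d^{1/6}$. A characterization of linear bandit regret by the geometry of the action set must therefore treat oblivious and adaptive adversaries separately. Such a characterization remains open for general action sets in the stochastic and oblivious models. Other open questions are the optimal dependence on $\log N$, a polynomial-time implementation, and whether $d^{1/6}$ is the largest possible separation.

\appendix
\bigskip
\noindent{\bf Organization of the Appendix.}
Appendices~\ref{app:upper} and \ref{app:lower} prove the upper and lower bounds. Appendix~\ref{app:tech} proves the two auxiliary inequalities used in Appendix~\ref{app:upper}.

\section{Omitted Proofs in Section~\ref{sec:upper}}\label{app:upper}

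Let $\F_t$ be generated by the levels and all randomness through round $t$, and write $\E_t=\E[\,\cdot\mid\F_{t-1}]$. Since $T\ge dH$, the range of $\Gamma$ gives
\begin{equation}\label{eq:params}
d\le\Gamma\le\min\{T,\Lambda\},\qquad \sqrt H\,dT\le\Gamma^2.
\end{equation}
We have $\alpha_t,\gamma\le1/4$, so $\kappa_t\ge1/2$ and $|\hat L_t-\hat L_{t-1}|\le2$. Hence $\alpha_t$ is nonincreasing and at least $\Gamma/(12T)$.

The matrices $M_t\succeq\alpha_tQ(p_0)$ both have range $\operatorname{span}\X$. For every $a\in\X$, the design property and Cauchy--Schwarz give
\begin{equation}\label{eq:est}
\E_t[a^\top\hat\theta_t]=a^\top\theta_t,\qquad
\E_t[(a^\top\hat\theta_t)^2]\le a^\top M_t^+a\le\frac d{\alpha_t},\qquad
|a^\top\hat\theta_t|\le\frac d{\alpha_t}\le\frac1{2\lambda_1}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:learners}}

\begin{proof}
For the monitor, the average variance bound is $\tr(M_t^+Q(p_t))\le d/\gamma$. By \eqref{eq:est}, Lemma~\ref{lem:ew} applies with $D=d/\gamma$ and $\delta=1/T$. Its right-hand side is at most
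\[
\frac{CH\ell}{\lambda_1}+\frac{6\lambda_1dT}{\gamma}\le C\ell\Lambda,
\]
which proves (a).

For the exploiter, the conditional mean of $Y_t$ given $y_t$ is $\theta_t^\top y_t$, including when $y_t=\bar p_t$. Thus $a^\top\hat\theta'_t$ is unbiased for every awake recommendation $a$, and its second moment is at most $a^\top(M'_t)^+a$. Because $q_t$ includes a design, both $|a^\top\hat\theta'_t|$ and $a^\top(M'_t)^+a$ are at most $2n/\beta=1/(2\lambda_2)$. The average variance bound under the weights is at most $n/(\kappa_t(1-\beta))\le4n$.

The logarithm of the number of experts is at most $CH\ell$, and $n\le CH\ell^2$. The design changes the mean reward by at most $2\beta$ per round. By Lemma~\ref{lem:ew}, with probability at least $1-1/T$, the regret of $(q_t)$ against each expert over its awake rounds up to any time is at most
\[
CH\ell\sqrt T+24n\sqrt T+2\beta T\le E-1.
\]
The expert recommending $\bar p_t$ and the experts $(s,0)$ give the first inequality in (b). Azuma's inequality and a union bound give the second. Finally,
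\[
\Phi_t(i)-\Phi_s(i)\le\norm{A_i^\top(\Theta_t-\Theta_s)}\le1+\max_{u\in\mathcal U}(\Theta_t-\Theta_s)^\top A_iu,
\]
so the experts $(s,i,u)$ give (c). The argument applies to any predictable sets $\mathcal W_t$ of size at most $K$, so it does not involve $C_\tau$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:value}}

\begin{proof}
We work on the event of Lemma~\ref{lem:learners}. We apply Lemma~\ref{lem:freedman} at most $N(H+1+T)$ times, each with failure probability $(NdT)^{-3}$. In each application, the bound $B_t$ is at most a fixed polynomial in $T$, so the resulting deviation is at most $C\ell B_t$.

Fix $i$, and write
\[
z_s=A_i^\top\theta_s,\qquad \xi_s=A_i^\top(\hat\theta_s-\theta_s),\qquad \Xi_t=\sum_{s\le t}\xi_s.
\]
Admissibility gives $\norm{z_s}\le1$. Expanding the definition of $U_t(i)$ yields
\begin{equation}\label{eq:expand}
U_t(i)-\Phi_t(i)^2=2\langle A_i^\top\Theta_t,\Xi_t\rangle+2\sum_{s\le t}\langle\Xi_{s-1}-z_s,\xi_s\rangle-\sum_{s\le t}\norm{z_s}^2.
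\end{equation}

\textbf{Bounding the quadratic term.}
Let $\nu_t=dT/\alpha_t$. This sequence is predictable and nondecreasing, and $T\le\nu_t\le12T^2$ by \eqref{eq:params}. Let $w_s\in\R^H$ be predictable, and put $\omega_t=\max\{1,\norm{w_1},\dots,\norm{w_t}\}$. By \eqref{eq:est},
\[
\sum_{s\le t}\E_s\langle w_s,\xi_s\rangle^2\le\omega_t^2\nu_t,
\qquad
|\langle w_t,\xi_t\rangle|\le\frac{2\omega_t\nu_t}{T}\le7\omega_t\sqrt{\nu_t}.
\]
Apply Lemma~\ref{lem:freedman} with $B_t=7\omega_t\sqrt{\nu_t}$. Taking $w_s$ to be each coordinate vector gives $\norm{\Xi_t}\le C\ell\sqrt{H\nu_t}$ for all $t$. Taking $w_s=\Xi_{s-1}-z_s$ then bounds the last two terms of \eqref{eq:expand} in absolute value by $C\ell^2\sqrt H\,\nu_t$.

Define $b_t=\max\{G_t,\max_{0\le s\le t}\hat L_s\}\ge0$. The definition of $\alpha_t$ and \eqref{eq:params} give
\begin{equation}\label{eq:quad}
\sqrt H\,\nu_t\le\frac{4\sqrt H\,dT}{\Gamma}(\Gamma+b_t)\le4\Gamma(\Gamma+b_t).
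\end{equation}

\textbf{Bounding the linear term.}
Fix $t$ and abbreviate $\Phi=\Phi_t(i)$. The linear term vanishes if $\Phi=0$. Otherwise, choose $u\in\mathcal U$ within $1/T$ of $A_i^\top\Theta_t/\Phi$, and put $a=A_iu$. Since $\Phi\le T$,
\[
\Theta_t^\top a\ge\Phi-1,\qquad |\langle A_i^\top\Theta_t,\Xi_t\rangle|\le\Phi\,|\langle u,\Xi_t\rangle|+\norm{\Xi_t}.
\]
The vector $u$ is deterministic because the environment is oblivious. Lemma~\ref{lem:freedman} and \eqref{eq:est} therefore give
\[
|\langle u,\Xi_t\rangle|\le C\ell\Big(\sqrt{a^\top V_ta}+\lambda_1^{-1}\Big).
\]
By \eqref{eq:params}, $\lambda_1^{-1}\le24\Gamma$ and $\Lambda/\lambda_1\le24\Gamma^2$. Lemma~\ref{lem:learners}(a) now implies
\[
a^\top V_ta\le24\Gamma(b_t-\Phi)_++C\ell\Gamma^2.
\]
By the arithmetic--geometric mean inequality, $2|\langle u,\Xi_t\rangle|\le(b_t-\Phi)_++C\ell^2\Gamma$. The remainder $\norm{\Xi_t}$ is at most $C\ell\sqrt H\,\nu_t$, which is controlled by \eqref{eq:quad}.

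\textbf{Taking square roots.}
Combining these bounds, for $\Delta=C\ell^2\Gamma\ge\Gamma$ we have
\[
|U_t(i)-\Phi^2|\le\Delta\big(\Delta+\max\{b_t,\Phi\}\big)+\Phi\,(b_t-\Phi)_+.
\]
If $\Phi\le b_t$, then $U_t(i)\le\Phi b_t+\Delta(\Delta+b_t)\le(b_t+\Delta)^2$. If $\Phi>b_t$, then $|U_t(i)-\Phi^2|\le\Delta(\Delta+\Phi)$, which gives $\Phi-2\Delta\le\hat\Phi_t(i)\le\Phi+\Delta$. In both cases,
\[
\hat\Phi_t(i)\le\max\{\Phi,b_t\}+\Delta,\qquad \Phi\le\max\{\hat\Phi_t(i)+2\Delta,\ b_t\}.
\]
Lemma~\ref{lem:learners}(b) gives $b_t\le L_t+2E$. Neither $\Delta$ nor $E$ depends on $C_\tau$, so we may fix $C_\tau$ such that
\begin{equation}\label{eq:tau}
\tau\ge2\Delta+2E+2.
\end{equation}
The lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:wake}}

\begin{proof}
Call $i$ a \emph{record} at time $t$ if $\Phi_t(i)>\Phi_t(i')$ for every $i'$ with $j_{i'}<j_i$. Call $i$ \emph{eligible} at time $t$ if $\hat\Phi_t(i)>\hat L_t+5j_i\tau$.

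\textbf{There are few records.}
The values $\Phi_t(i)$ are deterministic. Fix $t$ and a level $j\ge2$, and list the supports of level at most $j$ in nonincreasing order of value, breaking ties by index. Conditionally on this list, each entry independently has level below $j$ with probability $1/2$. A record of level $j$ must precede all such entries. Hence there are at least $r$ records of level $j$ with probability at most $2^{-r}$.

There are at least $r$ supports of level $1$ with probability at most $\binom NrN^{-r}\le2^{1-r}$. Take $r=\lceil\log_2(2JT^2)\rceil$ and a union bound. With probability at least $1-1/T$, there are at most $K$ records at every time $t\in[T]$.

\textbf{Every eligible support is a record.}
We work on this event and those of Lemmas~\ref{lem:learners} and \ref{lem:value}. We prove by induction on $t$ that
\begin{equation}\label{eq:lead}
\Phi_t(i)-L_t\le(5j_i+3)\tau\qquad\text{for all }i,
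\end{equation}
and that at most $K$ supports are eligible at time $t$. Both claims hold at time $0$, when no support is eligible.

Fix $t\ge1$ and $i$, and let $s\le t$ be the last time at which $i$ is not eligible. Lemma~\ref{lem:value} and $|\hat L_s-L_s|\le\tau$ give
\[
\Phi_s(i)-L_s\le(5j_i+2)\tau.
\]
This proves \eqref{eq:lead} if $s=t$. Otherwise, the lead increases by at most $2$ in round $s+1$. By the induction hypothesis, $i$ is awake in rounds $s+2,\dots,t$. Lemma~\ref{lem:learners}(c) shows that the lead increases by at most $E$ over those rounds. Thus \eqref{eq:lead} follows from \eqref{eq:tau}.

If $i$ is eligible at time $t$, Lemma~\ref{lem:value} gives
\[
\Phi_t(i)-L_t>(5j_i-2)\tau=\big(5(j_i-1)+3\big)\tau.
\]
By \eqref{eq:lead}, its value exceeds that of every support of lower level, so it is a record. At most $K$ supports are therefore eligible, which completes the induction.
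\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:thmupper}

\begin{proof}
First suppose that the rewards lie in $[-1,1]$. Since $\bar p_0=0$,
\begin{equation}\label{eq:reward}
\E\sum_t\theta_t^\top x_t=\E\Big[(1-\gamma)L_T+\gamma G_T-\sum_t\alpha_t(\hat L_t-\hat L_{t-1})\Big].
\end{equation}
Define $\alpha_{T+1}$ by the formula in the algorithm. Summation by parts and $\hat L_t\le\Gamma/(4\alpha_{t+1})$ give
\begin{align*}
\sum_t\alpha_t(\hat L_t-\hat L_{t-1})
&=\alpha_{T+1}\hat L_T+\sum_t(\alpha_t-\alpha_{t+1})\hat L_t\\
&\le\frac\Gamma4\Big(1+\sum_t\Big(\frac{\alpha_t}{\alpha_{t+1}}-1\Big)\Big)\le C\ell\Gamma.
\end{align*}
The last step uses $\alpha_t/\alpha_{t+1}\in[1,3]$ and $y-1\le2\log y$ on this interval.

Let $\Phi^\star=\max_i\Phi_T(i)$. Lemma~\ref{lem:learners}(a) gives $\Phi^\star-G_T\le C\ell\Lambda$. In an oblivious environment, Lemma~\ref{lem:wake} gives $\Phi^\star-L_T\le(5J+3)\tau$. Both differences are always at most $2T$, so the failure events contribute at most $C$ in expectation. By \eqref{eq:reward},
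\[
R_T\le(5J+3)\tau+C\gamma\ell\Lambda+C\ell\Gamma\le C\ell^3(\Gamma+H\sqrt T).
\]
In an adaptive environment, Lemma~\ref{lem:learners} still gives $\Phi^\star-L_T\le C\ell\Lambda+E$. Since $\Gamma$ and $H\sqrt T$ are at most $\Lambda$, we obtain $R_T\le C\ell^2\Lambda$.

For Gaussian noise, put $b=1+2\sqrt{\log T}$ and run the algorithm on $Y_t/b$ clipped to $[-1,1]$. Compare this with the game whose noise is $\eta_t\mathbf 1\{|\eta_t|\le b-1\}$. That noise has mean zero and causes no clipping, so the bounds above apply with parameters $\theta_t/b$. The two games coincide with probability at least $1-2/T$. The regret bounds are therefore multiplied by $b$ and increased by at most a constant.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

Throughout this appendix, the policy $\pi$ is fixed and $n_j(t)=\sum_{s\le t}x_{s,j}^2$. Note that $\sum_jn_j(T)\le T$. Assumption~\ref{ass:bal} implies that the supports cover at least $d/2$ coordinates. It also implies that, for any nonnegative weights $f_j$,
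\begin{equation}\label{eq:balance}
\min_{S\in\cS}\sum_{j\in S}f_j\le\frac{2H}d\sum_{j\in[d]}f_j.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sto}}\label{app:sto}

\begin{proof}
Write $R=\Rs(\pi)$.

\textit{Step 1: Two standard bounds.}
For $H\le2T$, every policy on the unit ball of $\R^H$ has regret at least $H\sqrt T/(16\sqrt3)$ for some $\theta$ with $\norm\theta^2=H^2/(48T)$ \cite[Theorem 24.2]{ls}. Place this parameter on one support, and project the actions onto that support. The parameter is admissible, so $R\ge cH\sqrt T$.

When $\theta=0$, some covered coordinate $j$ has $\E n_j(T)\le2T/d$. Take $\Delta=\frac14\sqrt{d/T}$. The KL divergence from this environment to each of $\theta=\pm\Delta e_j$ is at most $1/16$. By Pinsker's inequality, the latter two are within total variation distance $1/2$. Their regrets sum to at least $\Delta T$, so
\begin{equation}\label{eq:basic}
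R\ge\sqrt{dT}/8.
\end{equation}

\textit{Step 2: Construction of the priors.}
Let $w=C_w\sqrt\ell\ge2$, where $C_w$ is a sufficiently large constant. If $H<324w^2$, the theorem follows from Step 1. Otherwise, set
\[
\sigma^2=\frac{d\sqrt H}{w^5T},\qquad \rho=\sigma\sqrt H,\qquad \delta=\frac{18w}{\sqrt H},\qquad n_0=\frac1{w^2\sigma^2},\qquad f=\frac1{16\delta^2}.
\]
Then $\rho\le1/2$, $\delta\le1$ and $1/n_0\le f\le H/4$.

For $S\in\cS$ and $z\in[1,1+\delta]$, draw the coordinates of $\theta$ as independent centered Gaussians, with variance $z\sigma^2$ on $S$ and $\sigma^2$ elsewhere. Let $\P_{S,z}$ be the joint law of $\theta$ and the interaction. Write $\P_0$ for the common law at $z=1$.

Under any of these laws, define
\[
\mathcal G=\Big\{\big|\norm{\theta_{S'}}-(\E\norm{\theta_{S'}}^2)^{1/2}\big|\le w\sigma\ \text{ for all }S'\in\cS\Big\}.
\]
Gaussian concentration and a union bound give $\P(\mathcal G)\ge1-1/T$. On $\mathcal G$, all these norms lie in $[\rho/2,2\rho]$, so $\theta$ is admissible. Hence the instantaneous regrets $r_t\ge0$ satisfy $\E[\mathbf 1_{\mathcal G}\sum_tr_t]\le R$.

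Choose a support $S_t\supseteq\supp(x_t)$ by a fixed rule. For $z=1+\delta$, on $\mathcal G$,
\begin{equation}\label{eq:gap}
|S_t\cap S|\le H/2\quad\Longrightarrow\quad r_t\ge\rho\Big(\sqrt{1+\delta}-\sqrt{1+\delta/2}\Big)-2w\sigma\ge w\sigma.
\end{equation}

\textit{Step 3: The cost of poorly measured coordinates.}
Call $j$ \emph{fresh} in round $t$ if $n_j(t-1)\le n_0$. We claim that, under each of the priors,
\begin{equation}\label{eq:fresh}
R+1\ge c\rho\sum_t\E Q_t,\qquad Q_t=\sum_{j\in S_t,\ j\text{ fresh}}\Big(x_{t,j}^2+\frac1H\Big)\le2.
\end{equation}
After round $t$, the posterior is Gaussian with some mean $\mu_t$ and covariance $\Sigma_t=(\Sigma_0^{-1}+\sum_{s\le t}x_sx_s^\top)^{-1}$. Let $\sigma_j^2\in[\sigma^2,2\sigma^2]$ be the prior variance of coordinate $j$. Then
\begin{equation}\label{eq:diag}
(\Sigma_t)_{jj}\ge\frac1{(\Sigma_t^{-1})_{jj}}=\frac{\sigma_j^2}{1+\sigma_j^2n_j(t)}.
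\end{equation}
Given the past and the current action, the increment of $\mu_{t,j}$ is a centered Gaussian. The conditional variances through time $t$ sum to $\sigma_j^2-(\Sigma_t)_{jj}\le4\sigma^4n_j(t)$. The exponential martingale inequality gives
\[
\P\big(\exists t:\ n_j(t)\le n_0,\ |\mu_{t,j}|>\sigma\big)\le2e^{-w^2/8}\le\frac1{dT}.
\]
A fresh coordinate has posterior variance at least $\sigma^2/2$. If also $|\mu_{t-1,j}|\le\sigma$, then the event
\[
W_{t,j}=\{x_{t,j}\theta_j\le0,\ |\theta_j|\ge\sigma\}
\]
has conditional probability at least $c_1=\P(\mathcal N(0,1)\ge2\sqrt2)$, given the past and $x_t$. Let $Q'_t$ be the part of the sum $Q_t$ over the indices for which $W_{t,j}$ occurs. We have shown that $\E Q'_t\ge c_1\E Q_t-2/T$.

On $\mathcal G$, put $u=\theta_{S_t}/\norm{\theta_{S_t}}$. If $j\in S_t$ and $W_{t,j}$ occurs, then $(x_{t,j}-u_j)^2\ge x_{t,j}^2+1/(4H)$. Therefore
\[
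r_t\ge\norm{\theta_{S_t}}(1-u^\top x_t)\ge\frac{\norm{\theta_{S_t}}}2\norm{x_t-u}^2\ge\frac\rho{16}Q'_t.
\]
Taking expectations, and using $Q'_t\le2$ and $\P(\mathcal G^c)\le1/T$, proves \eqref{eq:fresh}.

\textit{Step 4: Information about the norm.}
Define
\[
F_t(S)=\sum_{j\in S}\min\{n_j(t)/n_0,\ 1\}.
\]
We have $\sum_tQ_t\ge n_0F_T([d])$. By \eqref{eq:balance} and \eqref{eq:fresh}, we can fix $S\in\cS$ such that
\begin{equation}\label{eq:null}
R+1\ge c\rho n_0\,\frac dH\,\E_0F_T(S).
\end{equation}
Let $T_0$ be the first time at which $F_t(S)>f$, or $T$ if there is none. One round increases $F_t(S)$ by at most $1/n_0\le f$, so $F_{T_0}(S)\le2f$. Let $\mathcal H$ be the history through $T_0$. It determines the event $A=\{F_T(S)\le f\}$.

A Gaussian vector with covariance $\Sigma$ has a squared norm with variance at least $2\tr(\Sigma^2)\ge2\sum_j\Sigma_{jj}^2$, whatever its mean. Under $\P_{S,z}$, the law of total variance and \eqref{eq:diag} give
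\begin{align*}
\Var\big(\E[\norm{\theta_S}^2\mid\mathcal H]\big)
&\le2z^2\sigma^4\,\E\sum_{j\in S}\Big(1-\frac1{(1+z\sigma^2n_j(T_0))^2}\Big)\\
&\le2z^2\sigma^4\,\E F_{T_0}(S)\le4z^2\sigma^4f.
\end{align*}
Here we used $1-(1+y)^{-2}\le\min\{2y,1\}$ and $2z\sigma^2\le1/n_0$. Differentiating the prior density in $z$ gives
\[
\Big|\frac{\partial}{\partial z}\P_{S,z}(A)\Big|
=\frac{\big|\Cov\big(\mathbf 1_A,\ \E[\norm{\theta_S}^2\mid\mathcal H]\big)\big|}{2z^2\sigma^2}\le\sqrt f.
\]
Thus $|\P_{S,1+\delta}(A)-\P_0(A)|\le\delta\sqrt f=1/4$.

\textit{Step 5: Completion of the proof.}
If $\P_0(A)<1/2$, then $\E_0F_T(S)\ge f/2$, and \eqref{eq:null} gives $R+1\ge c\,d\sqrt H/(w^4\sigma)$.

Otherwise, $\P_{S,1+\delta}(A)\ge1/4$. On $A$, at most $f\le H/4$ coordinates of $S$ ever cease to be fresh. In each round, then, either $|S_t\cap S|\le H/2$ or $S_t$ contains at least $H/4$ fresh coordinates. One of these two cases occurs in at least $T/8$ rounds in expectation. Apply \eqref{eq:gap} in the first case and \eqref{eq:fresh} in the second. Since $\rho\ge w\sigma$, both give $R+1\ge cw\sigma T$.

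Our choice of $\sigma$ makes the two lower bounds equal up to constants:
\[
R+1\ge c\,w^{-3/2}H^{1/4}\sqrt{dT}.
\]
By \eqref{eq:basic}, $R+1\le CR$. Combining this with Step 1 proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trade}}\label{app:trade}

\begin{proof}
Write $A=\Ra(\pi)$ and $B=\Rs(\pi)$. Both are positive, as is seen from the first round under a parameter and its negative. Suppose, for a contradiction, that
\[
A\le\frac T{2400}\qquad\text{and}\qquad\frac{1600\,AB}{dHT}\le10^{-4}.
\]

\textit{Step 1: A rarely explored support.}
Relabel the coordinates so that coordinate $1$ is covered. Put $\Delta=A/T$, and let $\P_0$ be the law of the interaction in the stochastic environment $\theta=\Delta e_1$. Every action has regret $\Delta(1-x_1)\ge\frac\Delta2\sum_{j\ne1}x_j^2$. By \eqref{eq:balance}, there is $S\in\cS$ such that, with $S'=S\setminus\{1\}$ and $m=\sum_{j\in S'}n_j(T)$,
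\[
\E_0m\le\frac{4HB}{d\Delta}.
\]
Let $h=|S'|\ge H/2$, $\rho=10\Delta$ and $\sigma=\rho/\sqrt h$. Then
\begin{equation}\label{eq:rare}
\frac{\sigma^2\E_0m}h\le\frac{1600\,AB}{dHT}\le10^{-4}.
\end{equation}

\textit{Step 2: A concealed signal.}
Draw $g\sim\mathcal N(0,\sigma^2I)$ on the coordinates $S'$, and use
\[
\theta_t=\Delta e_1+g-\mu_{t-1},
\]
where $\mu_t$ is the posterior mean of $g$ after round $t$. This is well defined by recursion. The offset $\Delta e_1-\mu_{t-1}$ is determined by the history, so the posterior follows the usual Gaussian regression update. Denote its covariance by $\Sigma_t\preceq\sigma^2I$, and the law of the interaction by $\P_1$. We enforce admissibility in Step 4.

Given the past and $x_t$, the reward has mean $\Delta x_{t,1}$ under both laws. It is Gaussian with variance $1$ under $\P_0$ and variance $1+v_t$ under $\P_1$, where $0\le v_t\le\sigma^2\norm{(x_t)_{S'}}^2$. The chain rule gives
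\[
\mathrm{KL}(\P_0\,\|\,\P_1)=\frac12\,\E_0\sum_t\Big(\log(1+v_t)-\frac{v_t}{1+v_t}\Big)\le\frac14\,\E_0\sum_tv_t^2\le\frac{\sigma^4\E_0m}4\le\frac{10^{-4}}4.
\]
By \eqref{eq:rare} and the inequalities of Markov and Pinsker, $\P_1(\sigma^2m>h/100)\le0.02$. Consequently, for every $t$,
\begin{equation}\label{eq:mean}
\E_1\norm{\mu_t}^2=\sigma^2h-\E_1\tr\Sigma_t\le\sigma^2\,\E_1\min\{h,\sigma^2m\}\le0.03\rho^2.
\end{equation}

\textit{Step 3: Regret against a fixed action.}
The action $u=g/\norm g$ belongs to $\X$ and is determined before play starts. Since $\E\norm g\ge\E\norm g_1/\sqrt h=\sqrt{2/\pi}\,\rho$, equation \eqref{eq:mean} gives
\[
\E_1[\theta_t^\top u]\ge\E\norm g-\E_1\norm{\mu_{t-1}}\ge0.6\rho=6\Delta.
\]
The learner's expected reward is $\Delta\,\E_1x_{t,1}\le\Delta$. Its expected regret against $u$ is therefore at least $5\Delta T$.

\textit{Step 4: Enforcing admissibility.}
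Modify the adversary so that it uses $\theta_t=0$ from the first round in which $\norm{g-\mu_{t-1}}>1/2$. All its parameters are now admissible. In the unmodified game, let $Z=\max_{0\le t\le T}\norm{g-\mu_t}$. Doob's inequality and \eqref{eq:mean} give $\E Z^2\le2\rho^2+8\cdot0.03\rho^2\le3\rho^2$.

Couple the two games until the modification takes effect. After that, the modified game has zero regret, and the original has regret at most $2(\Delta+Z)\le4Z$ per round. The modification thus reduces the expected regret by at most
\[
4T\,\E\big[Z\,\mathbf 1\{Z>1/2\}\big]\le8T\,\E Z^2\le2400\Delta^2T\le\Delta T.
\]
The average regret over $g$ remains at least $4\Delta T=4A$. For each fixed $g$, however, we have a deterministic adaptive adversary and a fixed comparator, so the regret is at most $A$. This is a contradiction.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

The first lemma combines the variance bonus of \cite{auer,bartlett,zl} with the sleeping update of \cite{freund}.

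\begin{lemma}[Exponential Weights with a Variance Bonus]\label{lem:ew}
Run \eqref{eq:update} on a finite set $\mathcal E$ of experts, with predictable nonempty awake sets. Suppose that $r_t(e)$ and $v_t(e)$ are predictable, that $\sum_eP_t(e)v_t(e)\le D$, and that every awake expert satisfies
\[
\E_t\hat r_t(e)=r_t(e),\qquad \E_t\hat r_t(e)^2\le v_t(e),\qquad \lambda|\hat r_t(e)|\le\tfrac12,\qquad \lambda^2v_t(e)\le\tfrac14.
\]
Let $\bar r_t=\sum_eP_t(e)r_t(e)$, and let $\mathcal I_t(e)$ be the set of rounds up to $t$ in which $e$ is awake. With probability at least $1-\delta$, for all $e$ and $t\le T$,
\[
\sum_{s\in\mathcal I_t(e)}\big(r_s(e)-\bar r_s+\lambda v_s(e)\big)\le\frac3\lambda\log\frac{2|\mathcal E|}\delta+6\lambda DT.
\]
\end{lemma}

\begin{proof}
The update preserves the total weight, so no weight exceeds $|\mathcal E|$. Hence
\begin{equation}\label{eq:weight}
\sum_{s\in\mathcal I_t(e)}\big(\lambda\hat r_s(e)+2\lambda^2v_s(e)-\log Z_s\big)\le\log|\mathcal E|.
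\end{equation}
The variable $y=\lambda\hat r_s(e)+2\lambda^2v_s(e)$ satisfies $|y|\le1$ and $\E_sy^2\le4\lambda^2v_s(e)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E_sZ_s\le\exp(\lambda\bar r_s+6\lambda^2D),\qquad
\E_se^{-\lambda\hat r_s(e)}\le\exp\big(-\lambda r_s(e)+\lambda^2v_s(e)\big).
\]
The exponentials of the two sums
\[
\sum_{s\in\mathcal I_t(e)}\big(\log Z_s-\lambda\bar r_s-6\lambda^2D\big),\qquad
\sum_{s\in\mathcal I_t(e)}\big(\lambda r_s(e)-\lambda\hat r_s(e)-\lambda^2v_s(e)\big)
\]
are therefore nonnegative supermartingales. By Ville's inequality, with probability at least $1-\delta$, both sums are at most $\log(2|\mathcal E|/\delta)$ for all $e$ and $t$. Add these two bounds to \eqref{eq:weight} and divide by $\lambda$.
\end{proof}

The second lemma is a form of Freedman's inequality \cite{freedman} with a random scale.

\begin{lemma}[Martingale Concentration]\label{lem:freedman}
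Let $D_1,\dots,D_T$ be martingale differences, and let $1\le B_1\le\dots\le B_T\le2^m$ be predictable, where $m$ is an integer. Suppose that $|D_t|\le B_t$ and $\sum_{s\le t}\E_sD_s^2\le B_t^2$. With probability at least $1-\delta$,
\[
\Big|\sum_{s\le t}D_s\Big|\le2B_t\Big(1+\log\frac{2(m+1)}\delta\Big)\qquad\text{for all }t\le T.
\]
\end{lemma}

\begin{proof}
For each $k\in\{0,\dots,m\}$ and each sign, the process
\[
\exp\Big(\sum_{s\le t:\ B_s\le2^k}\big(\pm2^{-k}D_s-4^{-k}\E_sD_s^2\big)\Big)
\]
is a nonnegative supermartingale. With probability at least $1-\delta$, none of these processes ever exceeds $2(m+1)/\delta$. For a given $t$, use the smallest $k$ with $B_t\le2^k$, which satisfies $2^k\le2B_t$.
\end{proof}

\end{document}
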